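# Nonanticipative Rate Distortion Function with Delay: Sharp Rate Loss for Partially Observed Gauss–Markov Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the information Nonanticipative Rate Distortion Function (NRDF) of a multidimensional Gauss–Markov source, under mean-square distortion, approaches the classical RDF when the reproduction may be delayed by $d$ samples. The source may be unstable. It is either partially observed, detectable and stabilizable with nonsingular sensor noise, or fully observed and nondegenerate. We characterize the NRDF exactly for every $d\ge0$ and study the Rate Loss (RL) at every distortion for which the reverse water-filling level lies below the peak of the spectrum. If no eigenvalue of the spectrum crosses this level, the RL is exponentially small in $d$. Otherwise it is asymptotic to $c\,d^{-(2k+1)}$, where $k$ is the least order of a crossing and $c$ is a universal constant times an explicit sum over the crossings. Generic crossings give a $d^{-3}$ law. At all delays and distortions, the RL is at most $m/(2(d+1))$ nats, where $m$ is the state dimension, and this order is optimal over the class. For scalar sources we deduce the least distortion attainable with delay $d$ over a Gaussian channel with feedback.

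## I. Introduction

The information NRDF, or nonanticipatory $\epsilon$-entropy [2], is the least mutual information rate of a reproduction that meets a distortion level without using the future of the source. The main result of Stavrou, Kourtellaris and Charalambous [1, Th. 5] is a reverse water-filling expression for the NRDF of a multidimensional partially observed Gauss–Markov source. They use it to match the source to a channel and to express the RL of zero delay with respect to the classical RDF.

It is now known that reverse water-filling on the prediction error is in general not optimal for vector sources [3]. The zero-delay value is given by a semidefinite program [3], [4], and [5] treats the estimation of a hidden state in the same way. Frequency-domain programs for stationary Gaussian sources appear in [6] and, with look-ahead, in [7]. For scalar stationary Gaussian sources the RL is at most half a bit [6], [8].

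The results we know on the size of the RL at positive delay concern small distortion. Pinsker and Gorbunov [9] give asymptotics as $D\to0$. Ma and Ishwar [10] show that a delay equal to the Markov order removes the loss in a low-distortion region, and [11] extends this beyond Gaussian sources. To our knowledge, the rate at which the loss vanishes at a fixed distortion has not been determined, even for the scalar first-order source.

We treat the source of [1], under the assumptions of Section II, at every delay $d$. Our results are as follows.

**(R1)** An exact expression for the NRDF at every delay, including $d=0$ and unstable sources (Theorem 1). For stationary sources this is a form of the programs in [6], [7], and we do not claim that case as new.

**(R2)** The main result: the decay of the RL as $d\to\infty$, at every distortion $0<D<D_{\max}$, with $D_{\max}$ defined in (12) (Theorem 2). Whenever the spectrum crosses the water level, we obtain the exact power of $d$ and the leading constant. In particular, no finite delay then removes the loss.

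**(R3)** The bound $m/(2(d+1))$ on the RL for all $d$ and $D$, together with a source that attains this order (Theorem 3). Already at $d=0$, the bound does not depend on the number of sensors.

**(R4)** For scalar sources, the least distortion with end-to-end delay $d$ over a Gaussian feedback channel whose capacity exceeds the instability rate of the source (Corollary 1).

The polynomial law in (R2) contrasts with fixed-lag smoothing, which converges exponentially for rational spectra [12]. The reason is that the optimal test channel switches off at a band edge. Near the edge, its transfer function must be approximated by a function that is both band-limited and nonnegative.

## II. NRDF with Delay

**Notation.** Logarithms are natural, $\|\cdot\|$ is the Frobenius norm, and $x_\pm=\max(\pm x,0)$. We write $X^t=(X_0,\dots,X_t)$. An integral without a differential is the mean over $\omega\in[0,2\pi)$, and $\|\cdot\|_1,\|\cdot\|_2$ are the corresponding norms. The space $\mathcal H_d$ consists of the square-integrable $p\times p$ functions $F(\omega)=\sum_{j\ge-d}F_je^{ij\omega}$, and $\mathcal H_\infty=L^2$. On the real line, $\hat g(\xi)=\int g(y)e^{-i\xi y}dy$.

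**Source Distribution.** Let
$$Z_{t+1}=AZ_t+BW_t,\qquad X_t=CZ_t+NV_t,\qquad t\ge0,\tag{1}$$
with $Z_t\in\mathbb R^m$ and $X_t\in\mathbb R^p$. The standard Gaussian vectors $W_t,V_t$ and the Gaussian vector $Z_0$ are mutually independent. Without loss of generality $Z_0$ has mean zero. Throughout we assume one of the following.

**(E)** $(C,A)$ is detectable, $(A,B)$ is stabilizable, and $NN^*\succ0$.

**(E′)** $C=I$, $N=0$, $BB^*\succ0$, and $\operatorname{Cov}Z_0\succ0$.

Condition (E) is that of [1], with $N\ne0$ read as nonsingular sensor noise.

We use these standard facts on Kalman filtering [13]. The covariances $P_t=\operatorname{Cov}(Z_t|X^{t-1})$ converge to a limit $P$. The matrices $CP_tC^*+NN^*$ and their limit $\Lambda$ are positive definite. With $K=APC^*\Lambda^{-1}$, the matrix $A_K=A-KC$ has spectral radius less than one.

The whitening filter and its inverse are
$$M(z)=\Lambda^{-1/2}\big(I-zC(I-zA_K)^{-1}K\big)=\sum_{j\ge0}M_jz^j,\qquad H=M^{-1}.$$
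We regard them as functions of $\omega$ through $z=e^{i\omega}$. The spectrum of the source is
$$S=HH^*=C(I-zA)^{-1}BB^*(I-zA)^{-*}C^*+NN^*.$$
It may have finitely many poles on the circle. Since $\det M=\det\Lambda^{-1/2}\det(I-zA)/\det(I-zA_K)$, Jensen's formula gives
$$\int\log|\det M|+\tfrac12\log\det\Lambda=h_A\triangleq\sum_i(\log|a_i|)_+,\tag{2}$$
where the $a_i$ are the eigenvalues of $A$.

**Reproduction Distribution.** A kernel from $X^{n-1}$ to $Y^{n-1}$ has *delay $d$* if $Y^t\leftrightarrow X^{t+d}\leftrightarrow X^{n-1}$ is a Markov chain whenever $t+d<n-1$.

**Definition 1 (NRDF with delay).** Let $R_{n,d}(D)$ be the infimum of $I(X^{n-1};Y^{n-1})$ over kernels of delay $d$ with $\sum_{t<n}\mathbb E\|X_t-Y_t\|^2\le nD$. Put
$$R_d(D)=\lim_{n\to\infty}\tfrac1nR_{n,d}(D),\qquad \mathrm{RL}_d(D)=R_d(D)-R_\infty(D).$$

Thus $R_0$ is the NRDF $R^{na}$ of [1], and $R_\infty=R$ is the classical RDF. The existence of the limit is part of Theorem 1. These are information quantities, and their operational meaning is taken up in Section IV-C.

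## III. Optimization of the Delayed NRDF and Its Properties

In this section we reduce Definition 1 to a convex problem on $\mathcal H_d$. For $r\ge0$ put
$$\zeta=\tfrac12\big(r+\sqrt{r^2+4}\big),\qquad\nu(r)=1-\zeta^{-2},\qquad f(r)=\nu(r)+2\log\zeta,\qquad\varphi(r)=f(r)+r^2.$$
For $r>0$, the function $x\mapsto x+\log(1+r^2/x)$ has minimum $f(r)$, attained at $x=\nu(r)$. Also
$$\zeta-\zeta^{-1}=r,\qquad f'=2/\zeta,\qquad\varphi'=2\zeta,\qquad1\le\varphi''\le1+r/2.$$
Both $f$ and $\nu$ are Lipschitz as functions of $r$ and as functions of $\log r$.

For a matrix $G$, let $f[G]$ be the sum of $f$ over its singular values, and define $\nu[G]$ and $\varphi[G]$ likewise. Put $Q_G=\nu((GG^*)^{1/2})$, $\ell(x)=\min(x,1)+(\log x)_+$, and
$$\Psi_H(F)=\|F\|^2+f[H-F].$$

**Lemma 1.** *Let $H=\sum_i\sigma_iu_iv_i^*$ be a singular value decomposition of an invertible matrix, and let $G=H-F$.*

*(a) For $Q\succ0$, we have $\operatorname{tr}Q+\log\det(I+G^*Q^{-1}G)\ge f[G]$. For $Q=Q_G+\eta I$, the left side is at most $f[G]+\eta\operatorname{tr}I$.*

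*(b) The function $\Psi_H(F)-\frac12\|F\|^2$ is convex. If $H$ is block diagonal, then $\Psi_H(F)\ge\sum_j\Psi_{H_{jj}}(F_{jj})$.*

*(c) The minimum of $\Psi_H$ is $\operatorname{tr}\ell(HH^*)$, attained at $F_*=\sum_i\min(\sigma_i,\sigma_i^{-1})u_iv_i^*$. Moreover,*
$$\Psi_H(F)-\Psi_H(F_*)\ge\sum_i\Delta_{\sigma_i}(u_i^*Gv_i),\tag{3}$$
*with equality if $G$ is diagonal in these bases. Here $\Delta_\sigma(g)=\varphi(|g|)-2\sigma\operatorname{Re}g+\sigma^2-\ell(\sigma^2)$. With $\gamma=\sigma-\sigma^{-1}$,*
$$\Delta_\sigma(g)=\tfrac12\varphi''(\xi)(g-\gamma_+)^2+2(1-\sigma)_+g\qquad(g\ge0)\tag{4}$$
*for some $\xi$ between $g$ and $\gamma_+$, and*
$$\Delta_\sigma(g)\ge\tfrac12|g-\gamma_+|^2+2(1-\sigma)_+|g|+\sigma(|g|-\operatorname{Re}g)\qquad(g\in\mathbb C).\tag{5}$$

*Proof.* (a) The log-determinant is the mutual information of a complex Gaussian channel with gain $G$, white input and noise covariance $Q$. Pass to the singular bases of $G$. The input coordinates are independent, so this information is at least $\sum_i\log(1+\sigma_i(G)^2/Q_{ii})$. Both claims now follow from the scalar case.

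(b) We have
$$\Psi_H(F)=\varphi[G]-2\operatorname{Re}\operatorname{tr}H^*G+\|H\|^2.\tag{6}$$
The function $\varphi(r)-r^2/2$ is convex and increasing. By Ky Fan's inequalities [14], its sum over singular values is convex. For the second claim, average over conjugations by block diagonal matrices with blocks $\pm I$.

(c) The numbers $|u_i^*Gv_i|$ are weakly majorized by the singular values of $G$ [14]. So (6) gives (3) with $\operatorname{tr}\ell(HH^*)$ in place of $\Psi_H(F_*)$.

Since $\zeta(\gamma_+)=\max(\sigma,1)$, the restriction of $\Delta_\sigma$ to $[0,\infty)$ has value $0$ and derivative $2(1-\sigma)_+$ at $\gamma_+$. Taylor's formula gives (4). Inequality (5) follows from (4), the bound $\gamma_+\le\sigma$, and the identities
$$\Delta_\sigma(g)=\Delta_\sigma(|g|)+2\sigma(|g|-\operatorname{Re}g),\qquad|g-\gamma_+|^2=(|g|-\gamma_+)^2+2\gamma_+(|g|-\operatorname{Re}g).$$
Hence $\Delta_\sigma\ge0$. Finally $H-F_*=\sum_i(\gamma_i)_+u_iv_i^*$, so $F_*$ attains the minimum. ∎

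**Theorem 1 (Exact expression).** *Assume (E) or (E′). For $0\le d\le\infty$ and $D>0$, the limit in Definition 1 exists, and*
$$R_d(D)=\sup_{\theta>0}\Big\{L_d(\theta)-\frac D{2\theta}\Big\},\qquad L_d(\theta)=h_A+\frac12\min_{F\in\mathcal H_d}\int\Psi_{H/\sqrt\theta}(F).\tag{7}$$
*The minimizing $F$ is unique.*

*Proof.* The integral is finite, because $f$ is Lipschitz and grows logarithmically. It is continuous and strongly convex on $L^2$, so it has a unique minimizer in $\mathcal H_d$. By conjugation symmetry, the minimizer has real Fourier coefficients.

Let $L_{n,d}(\theta)$ be the infimum of $I(X^{n-1};Y^{n-1})+\frac1{2\theta}\sum_t\mathbb E\|X_t-Y_t\|^2$ over kernels of delay $d$. We first show that $L_{n,d}(\theta)/n\to L_d(\theta)$. By scaling the source, we may take $\theta=1$.

*Step 1: whitening.* Write $X,Y$ for the stacked vectors of $n$ samples. Let $\mathbf M=(M_{t-s})$ be the lower triangular block Toeplitz matrix of $M$, and put $U=\mathbf MX$.

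Then $U$ is the normalized residual of the steady-state Kalman predictor. The state error of this predictor evolves through $A_K$, and $U$ is white if the initial error has covariance $P$. Hence, for $j\ge0$,
$$\operatorname{Cov}(U_j,\dots,U_{n-1}\mid U^{j-1})=I+\mathcal O(P_j-P)\mathcal O^*,\tag{8}$$
where $\mathcal O$ has block rows $\Lambda^{-1/2}CA_K^t$. The norm of $\mathcal O$ is bounded uniformly in its size.

Let $\Sigma=\operatorname{Cov}U$. By (8), $\Sigma-I$ has bounded norm and rank at most $m$. Since $\operatorname{Cov}(U_t|U^{t-1})\to I$, we have $\log\det\Sigma=o(n)$, and therefore $\Sigma\succeq e^{-o(n)}I$. Also, for each $\eta\in(0,1)$ there is a $j$, independent of $n$, such that
$$\Sigma\succeq(1-\eta)\Pi,\tag{9}$$
where $\Pi$ is the coordinate projection onto the times $t\ge j$.

*Step 2: upper bound.* Let $F\in\mathcal H_d$ be a trigonometric polynomial with real coefficients, and put $G=H-F$. Let $\Xi$ be a real stationary Gaussian process, independent of the source, with spectrum $Q=Q_G+\eta I$. With $U_t=0$ for $t<0$, define
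$$Y_t=X_t-\sum_jF_jU_{t-j}+\Xi_t.\tag{10}$$
This reproduction has delay $d$, and its distortion tends to $\int(\|F\|^2+\operatorname{tr}Q)$. In terms of differential entropy,
$$I(X;Y)\le h(Y)-h(\Xi^{n-1})=h(\mathbf MY)+\tfrac n2\log\det\Lambda-h(\Xi^{n-1}).$$

As $t\to\infty$, fixed-length blocks of $\mathbf MY$ converge in covariance to those of a stationary process with spectrum $M(GG^*+Q)M^*$. Subadditivity of entropy over blocks, the Szegő formula for Gaussian entropy rates, and (2) give
$$\limsup_n\tfrac1nI(X;Y)\le h_A+\tfrac12\int\log\det(I+G^*Q^{-1}G).$$
By Lemma 1(a) and density of polynomials, $\limsup L_{n,d}(1)/n\le L_d(1)$.

*Step 3: lower bound.* Fix $\eta$ and take a nearly optimal kernel. Its total distortion $\mathcal D$ is $O(n)$ by Step 2. We may assume that $Y$ has mean zero. Regress the error linearly on $U$:
$$X-Y=\mathbf FU+\Xi,\qquad\mathbf Q=\operatorname{Cov}\Xi.$$
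The innovations of $X$ after time $t+d$ are independent of $(X^{t+d},Y^t)$. Thus $\mathbf F_{ts}=0$ for $s>t+d$.

Adding independent white noise to $Y$ does not increase the information. So we may assume $\mathbf Q\succeq\eta I$, at a cost of $np\eta$ in distortion. For a Gaussian source and given joint second moments, the jointly Gaussian law minimizes mutual information. Hence
$$2I(X;Y)\ge\log\det TT^*+n\log\det\Lambda-\log\det\mathbf Q,\qquad T=\big[(I-\mathbf{MF})\Sigma^{1/2},\ \mathbf{MQ}^{1/2}\big].$$

Since $\mathcal D=\operatorname{tr}\mathbf F\Sigma\mathbf F^*+\operatorname{tr}\mathbf Q$, the norms of $\mathbf F$ and $\mathbf Q$ are at most $e^{o(n)}$. For a unit row vector $v$, either $\|v\mathbf{MF}\|\le\frac12$ or $\|v\mathbf M\|\ge1/(2\|\mathbf F\|)$. In both cases $\|vT\|\ge e^{-o(n)}$.

We now replace $\mathbf M$ by a matrix that the Fourier basis diagonalizes. For $\alpha\in[0,2\pi/n)$ put $\omega_j=\alpha+2\pi j/n$. Let $\Phi_j$ be the block column $(n^{-1/2}e^{-it\omega_j}I)_{t<n}$, and let $\mathbf M_\alpha=\sum_{j<n}\Phi_jM(\omega_j)\Phi_j^*$. Then
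$$(\mathbf M_\alpha-\mathbf M)_{ts}=\sum_{l\ge1}e^{iln\alpha}M_{t-s+ln}=-\Lambda^{-1/2}CA_K^t\,(e^{-in\alpha}I-A_K^n)^{-1}A_K^{n-1-s}K.\tag{11}$$
The range of this difference lies in that of $\mathcal O$, so its rank is at most $m$.

It follows that $T_\alpha=[I-\mathbf M_\alpha\mathbf F\Pi,\ \mathbf M_\alpha\mathbf Q^{1/2}]$ differs from $T$ by a matrix of rank at most some $b$ independent of $n$ and $\alpha$. Thus $\sigma_{i+b}(T_\alpha)\le\sigma_i(T)$. Together with $\|T_\alpha\|\le e^{o(n)}$ and the lower bound on $\|vT\|$, this gives
$$\log\det TT^*\ge\log\det T_\alpha T_\alpha^*-o(n),$$
uniformly in $\alpha$.

The inverse $\mathbf H_\alpha=\mathbf M_\alpha^{-1}$ exists for all but finitely many $\alpha$. By (9) and Lemma 1(a),
$$2I(X;Y)+\frac{\mathcal D}{1-\eta}\ge n\log\det\Lambda+2\sum_j\log|\det M(\omega_j)|+\Psi_{\mathbf H_\alpha}(\mathbf F\Pi)-o(n).$$
By Lemma 1(b), the $\Psi$ term is at least $\sum_j\Psi_{H(\omega_j)}(\bar F(\omega_j))$, where
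$$\bar F(\omega)=\frac1n\sum_{t,s}(\mathbf F\Pi)_{ts}e^{i(t-s)\omega}\in\mathcal H_d.$$
Average over $\alpha$ and use (2). The right side becomes at least $2nL_d(1)-o(n)$. Let $n\to\infty$ and then $\eta\to0$.

*Step 4: the distortion constraint.* The delay constraints are linear in the kernel, so $R_{n,d}$ is convex and nonincreasing. Hence $R_{n,d}(D)=\sup_\theta\{L_{n,d}(\theta)-D/(2\theta)\}$.

As functions of $s=1/(2\theta)$, the $L_{n,d}/n$ are concave and nondecreasing, so they converge locally uniformly. Omitting $s<\varepsilon$ changes the normalized supremum by at most $\varepsilon D$. The choice $F=0$ gives $L_d=O(\log s)$ as $s\to\infty$, so by concavity large $s$ may be omitted for all large $n$. The suprema therefore converge. ∎

For $d=\infty$, Lemma 1(c) turns (7) into reverse water-filling on the eigenvalues $\lambda_i(\omega)$ of $S$:
$$R(D)=h_A+\frac12\int\sum_i\Big(\log\frac{\lambda_i}\theta\Big)_+,\qquad D=\int\sum_i\min(\theta,\lambda_i),\qquad0<D<D_{\max}\triangleq\int\operatorname{tr}S.\tag{12}$$
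For scalar autoregressions this is the formula of [15], [16]. We call $\theta$ the *water level* at $D$. For stable $A$, the range in (12) contains every positive distortion with $R(D)>0$.

For the next lemma, fix $D\in(0,D_{\max})$ and scale the source so that $\theta=1$. The pointwise minimizer of Lemma 1(c) is
$$F_*=\min(I,S)\,M^*,\tag{13}$$
where the minimum is taken on eigenvalues. It is bounded. Strong convexity gives
$$\mathcal E(F)\triangleq\int\big(\Psi_H(F)-\Psi_H(F_*)\big)\ge\tfrac12\|F-F_*\|_2^2.\tag{14}$$

**Lemma 2.** *We have $\mathrm{RL}_d(D)\ge\frac12\min_{\mathcal H_d}\mathcal E$. There are $c,c'>0$, independent of $d$, such that every $F\in\mathcal H_d$ with $\|F-F_*\|_2\le c'$ satisfies*
$$\mathrm{RL}_d(D)\le\tfrac12\mathcal E(F)+c\big(\|F-F_*\|_1+\|F-F_*\|_2^2\big)^2.$$

*Proof.* For the first claim, take $\theta=1$ in (7).

For the second, let $r_i(\omega)$ be the nonzero singular values of $H-F$. For $t>0$ put
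$$\mathsf D(t)=\|F\|_2^2+t\int\nu[H-F],\qquad\mathsf R(t)=h_A+\frac12\int\sum_i\log\Big(1+\frac{r_i^2}{t\nu(r_i)}\Big).$$
Insert $F/\sqrt{\theta'}$ in (7) and use $f(r/\sqrt{\theta'})\le x/\theta'+\log(1+r^2/x)$ with $x=t\nu(r)$. This gives
$$L_d(\theta')\le\mathsf R(t)+\mathsf D(t)/(2\theta')\qquad\text{for all }\theta'>0.\tag{15}$$
Hence $R_d(\mathsf D(t))\le\mathsf R(t)$.

For $F=F_*$ we have $\mathsf D(1)=D$, and $\int\nu[H-F_*]>0$ because $D<D_{\max}$. Since $F_*$ is bounded and $\nu$ is Lipschitz, for $F$ near $F_*$ the equation $\mathsf D(t)=D$ has a solution with
$$|t-1|=O\big(\|F-F_*\|_1+\|F-F_*\|_2^2\big).$$
At $t=1$, the function $2\mathsf R+\mathsf D$ has value $2R(D)+D+\mathcal E(F)$ and derivative zero. Its second derivative is at most $p/t^2$. Taylor's formula completes the proof. ∎

## IV. Applications: Rate Loss and Source-Channel Matching

### A. Rate Loss at Large Delay

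**Band Edges.** The matrix $S^{-1}=M^*M$ is Hermitian and real analytic in $\omega$. By Rellich's theorem, near each frequency it has analytic eigenvalues $1/\lambda_i$ and analytic orthonormal eigenvectors $u_i$.

A *band edge* $e$ at level $\theta$ is a frequency $\omega_e$ on the circle together with a branch $\lambda_i$ such that $\lambda_i-\theta$ changes sign at $\omega_e$. Branches are counted with multiplicity. There are finitely many edges. At each one, choose the sign in $x=\pm(\omega-\omega_e)$ so that
$$\lambda_i/\theta=1+\beta_ex^{k_e}+O(x^{k_e+1}),\qquad\beta_e>0,\quad k_e\text{ odd}.$$

**A Universal Constant.** For odd $k$, let $\mathcal G_k$ be the set of functions $g\ge0$ on $\mathbb R$ such that $g-y_+^k\in L^2$ and $\hat g$ is supported in $[-1,1]$. Define
$$\kappa_k=\inf_{g\in\mathcal G_k}J_k(g),\qquad J_k(g)=\int_{\mathbb R}\big[(g(y)-y_+^k)^2+2y_-^k\,g(y)\big]\,dy.$$
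We do not know $\kappa_k$ in closed form.

**Lemma 3.** *We have $\frac{(k!)^2}{(2k+1)\pi}\le\kappa_k<\infty$. For each $g\in\mathcal G_k$, the function $\rho=g-y_+^k$ is bounded.*

*Proof.* For $|\xi|>1$ we have $|\hat\rho(\xi)|=k!/|\xi|^{k+1}$. Plancherel's theorem gives the lower bound. Also $\hat\rho\in L^1$, so $\rho$ is bounded.

Let $\Theta$ be the distribution function of an even Schwartz probability density whose transform is supported in $[-\frac14,\frac14]$. Put
$$g=\Theta^2\big[y^k+4(1+y^{2k})(1-\Theta)^2\big].$$
Then $g\ge0$, because $\Theta\le\frac12$ for $y\le0$. Its transform is supported in $[-1,1]$, and $g-y_+^k$ decreases faster than any power. Hence $J_k(g)<\infty$. ∎

We can now state the main theorem.

**Theorem 2 (Rate loss).** *Assume (E) or (E′). Let $0<D<D_{\max}$, with water level $\theta$.*

*(a) If there is a band edge and $k=\min_ek_e$, then*
$$\lim_{d\to\infty}d^{2k+1}\,\mathrm{RL}_d(D)=\frac{\kappa_k}{8\pi}\sum_{e:\,k_e=k}\beta_e^2.$$
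*In particular, if some branch crosses $\theta$ with nonzero slope, then*
$$R_d(D)=R(D)+\frac{\kappa_1+o(1)}{8\pi\theta^2d^3}\sum_e\lambda_e'(\omega_e)^2,$$
*where $\lambda_e$ is the branch of the edge $e$.*

*(b) If there is no band edge, then $\mathrm{RL}_d(D)=O(e^{-cd})$ for some $c>0$.*

*(c) If $\theta<\min_{i,\omega}\lambda_i(\omega)$, then $\mathrm{RL}_d(D)$ lies between two positive multiples, independent of $d$, of $\sum_{j\ge d}\|CA_K^jK\|^2$.*

*Proof.* Scale the source so that $\theta=1$. We begin with the two shorter parts.

*(b)* Locally, each branch stays on one side of $1$. By (13), $F_*$ is then real analytic on the circle, also at the poles of $S$. Its Fourier partial sums converge uniformly at an exponential rate. Since $f$ is Lipschitz, Lemma 2 gives the claim.

*(c)* Here $F_*=M^*$. Its squared distance from $\mathcal H_d$ is
$$\sum_{j>d}\|M_j\|^2=\sum_{j\ge d}\|\Lambda^{-1/2}CA_K^jK\|^2.$$
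The lower bound follows from (14) and Lemma 2.

For the upper bound, note that $Q_*\triangleq Q_{H-F_*}=I-S^{-1}\succeq c_0I$ for some $c_0>0$. By Lemma 1(a), the function
$$\|F\|^2+\operatorname{tr}Q_*+\log\det\big(I+(H-F)^*Q_*^{-1}(H-F)\big)$$
majorizes $\Psi_H(F)$ and equals it at $F_*$. Its gradient therefore vanishes at $F_*$. Its second derivative in any unit direction is at most $2+2/c_0$. Hence $\mathcal E(F)\le(1+1/c_0)\|F-F_*\|_2^2$. Apply Lemma 2 to the projection of $F_*$ on $\mathcal H_d$. The finitely many $d$ for which this projection is not within $c'$ of $F_*$ are absorbed in the constant.

*(a)* We rescale frequency by $d$ around each edge. This passage to band-limited functions follows the pattern of Bernstein's work on polynomial approximation of $|x|^p$ [17].

Near an edge, put $\sigma=\sqrt{\lambda_e}$, let $u$ be the eigenvector of the branch, and put $v=\sigma Mu$. Then $(\sigma,u,v)$ is an analytic singular triple of $H$. Since $k_e-k$ is even,
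$$\gamma=\sigma-\sigma^{-1}=w(x)x^k$$
with $w\ge0$ analytic. We have $w(0)=\beta_e$ if $k_e=k$, and $w(0)=0$ otherwise. Moreover,
$$\gamma_+=wx_+^k,\qquad2(1-\sigma)_+=\frac{2\sigma}{1+\sigma}\,wx_-^k\le wx_-^k.\tag{16}$$

Fix a small $\varepsilon>0$. Let $\chi$ be a smooth cutoff with $0\le\chi\le1$, supported in $|x|<\varepsilon$ and equal to $1$ near $0$. The neighborhoods of distinct edge frequencies are then disjoint. We suppress the index $e$ on $\sigma,u,v,w,x$.

*Upper bound.* Take $g\in\mathcal G_k$ with $J_k(g)<\infty$. Put $\rho=g-y_+^k$ and $\tau=(1-\varepsilon)d$. Define
$$F^{(d)}=F_*-\sum_e\chi w\,\tau^{-k}\rho(\tau x)\,uv^*=\Big[F_*+\sum_e\chi\gamma_+uv^*\Big]-\sum_e\chi w\,\tau^{-k}g(\tau x)\,uv^*.$$

We first check that $F^{(d)}$ is very close to $\mathcal H_d$. The component of $F_*$ along an edge branch is $(\sigma-\gamma_+)uv^*$. So the bracket is a smooth function, and it does not depend on $d$.

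Each remaining term is a fixed smooth function of compact support times $\tau^{-k}g(\tau x)$. By Lemma 3, this factor is $O(1+|x|^k)$ uniformly in $d$, and its transform is supported in $[-\tau,\tau]$. For $|j|>d$, the distance from $j$ to this interval is at least $\varepsilon|j|$.

Thus, for every $q$, the Fourier coefficients of $F^{(d)}$ with $|j|>d$ are $O(|j|^{-q})$, uniformly in $d$. Deleting them gives an element of $\mathcal H_d$. The deletion changes $F^{(d)}$ uniformly, and hence also $\mathcal E(F^{(d)})$, by less than any power of $1/d$.

The matrix $H-F^{(d)}$ is diagonal in the singular bases of $H$. Its entry on an edge branch is
$$\gamma_++\chi w\tau^{-k}\rho(\tau x)=(1-\chi)\gamma_++\chi w\tau^{-k}g(\tau x)\ge0,$$
and its other entries are optimal. So (3) holds with equality, and (4) applies with $\varphi''(\xi)\le1+O(\varepsilon)+O(\tau^{-k})$. Using (16) and substituting $y=\tau x$, we obtain
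$$\mathcal E(F^{(d)})\le\frac{J_k(g)}{4\pi\tau^{2k+1}}\Big(\sum_{k_e=k}\beta_e^2+O(\varepsilon)+o(1)\Big).$$

Since $\rho\in L^2$, we have $\|F^{(d)}-F_*\|_2^2=O(d^{-2k-1})$ and
$$\|F^{(d)}-F_*\|_1=O\Big(\tau^{-k-1}\int_{|y|\le\tau}|\rho|\,dy\Big)=o(d^{-k-1/2}).$$
The last term in Lemma 2 is therefore $o(d^{-2k-1})$. Let $d\to\infty$, then $\varepsilon\to0$, and take the infimum over $g$. This proves the upper bound.

*Lower bound.* Now let $F^{(d)}$ minimize $\mathcal E$ on $\mathcal H_d$. By the upper bound, $\mathcal E(F^{(d)})=O(d^{-2k-1})$. By (14), the $F^{(d)}$ are bounded in $L^2$. Pass to a subsequence along which $d^{2k+1}\mathcal E(F^{(d)})$ tends to its lower limit.

Fix an edge with $k_e=k$. Put $b_d=u^*(H-F^{(d)})v$ and, with $x=y/d$,
$$g_d(y)=d^k\chi(x)b_d(x),\qquad\rho_d(y)=d^k\chi(x)\big(b_d(x)-\gamma_+(x)\big).$$
By (3) and (5), the $\rho_d$ are bounded in $L^2(\mathbb R)$. Along a further subsequence they converge weakly to some $\rho$. Then $g_d$ converges to $g=\rho+\beta_ey_+^k$, weakly in $L^2$ on bounded intervals and also as a tempered distribution.

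We have $\chi b_d=\chi\sigma-\chi u^*F^{(d)}v$. The factors other than $F^{(d)}$ are fixed and smooth, with compact support. The function $F^{(d)}$ is bounded in $L^2$ and has no frequencies below $-d$. So for any $\eta>0$ and any $q$, the transform of $\chi b_d$ in the variable $\omega$ is $O(|\xi|^{-q})$ for $\xi\le-(1+\eta)d$, uniformly in $d$. It follows that $\hat g$ vanishes on $(-\infty,-1)$ or on $(1,\infty)$, according to the orientation of $x$.

For fixed $y_0$ and large $d$, (5) and (16) give
$$d^{2k+1}\!\!\int_{|x|\le y_0/d}\!\!\Delta_\sigma(b_d)\,dx\ \ge\int_{|y|\le y_0}\!\Big[\tfrac12|\rho_d|^2+(\beta_e-o(1))\,y_-^k|g_d|+\tfrac12d^k\big(|g_d|-\operatorname{Re}g_d\big)\Big]dy.\tag{17}$$
The left side is bounded, so $\int_{|y|\le y_0}(|g_d|-\operatorname{Re}g_d)\,dy\to0$. This functional is convex and continuous, hence weakly lower semicontinuous. Therefore $g\ge0$.

Since $g$ is real, the support of $\hat g$ is symmetric, and so it lies in $[-1,1]$. Thus $g/\beta_e\in\mathcal G_k$.

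Apply weak lower semicontinuity to the first two terms of (17), and let $y_0\to\infty$. The edge contributes at least $\frac12\beta_e^2J_k(g/\beta_e)\ge\frac12\beta_e^2\kappa_k$. Distinct edges involve disjoint intervals or distinct terms of (3), so their contributions add. Including the factor $1/(2\pi)$ in the mean, we get
$$\liminf_{d\to\infty}d^{2k+1}\min_{\mathcal H_d}\mathcal E\ge\frac{\kappa_k}{4\pi}\sum_{k_e=k}\beta_e^2.$$
Lemma 2 completes the proof. ∎

**Remark 1.** The analytic branches have finitely many critical values. Hence all edges have order one, except at finitely many distortions. For $p=1$, edges exist exactly when $\min S<D<D_{\max}$. The RL is thus exponentially small up to the critical distortion $\min S$, and polynomial above it.

**Remark 2.** In case (c), the loss vanishes exactly when $M$ is a polynomial of degree at most $d$, that is, when the source is autoregressive of order at most $d$ in steady state. The sufficiency corresponds to the result of [10]. In case (a), the loss is positive at every finite delay, since it is nonincreasing in $d$.

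### B. Rate Loss at Every Delay

The constants in Theorem 2 depend on the source and on $D$. The next bound depends only on the state dimension.

**Theorem 3 (Uniform bound).** *Assume (E) or (E′). For every $d\ge0$ and $D>0$,*
$$0\le\mathrm{RL}_d(D)\le\frac m{2(d+1)}.$$
*Conversely, there is an absolute constant $c>0$ with the following property. For $m$ independent random walks ($A=B=C=I$, $N=0$) and every $d$, some $D$ satisfies $\mathrm{RL}_d(D)\ge cm/(d+1)$.*

*Proof.* By (7), it suffices to bound $L_d(\theta)-L_\infty(\theta)$, and we may take $\theta=1$. Use the matrices of the proof of Theorem 1 with $n=d+1$.

By (11), the range of $\mathbf H_\alpha-\mathbf M^{-1}=-\mathbf M^{-1}(\mathbf M_\alpha-\mathbf M)\mathbf H_\alpha$ lies in that of $\mathbf M^{-1}\mathcal O$. So after a unitary change of rows that does not depend on $\alpha$,
$$\mathbf H_\alpha=\begin{bmatrix}H_1(\alpha)\\H_2\end{bmatrix},$$
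where $H_1$ has at most $m$ rows and $H_2$ is constant.

Obtain $F_2$ from $H_2$ by replacing each singular value $\sigma$ with $\min(\sigma,\sigma^{-1})$. In these coordinates, let $\mathbf F$ have blocks $0$ and $F_2$. Put $\Gamma=H_2^*H_2$. Apply Lemma 1(a) with $Q=I\oplus(Q_{H_2-F_2}+\eta I)$, and let $\eta\to0$. This gives
$$\Psi_{\mathbf H_\alpha}(\mathbf F)\le m+\operatorname{tr}\min(\Gamma,I)+\log\det\big(\max(\Gamma,I)+H_1^*H_1\big).$$

The log-determinant equals $\operatorname{tr}\ell(\max(\Gamma,I)+H_1^*H_1)-np$. Since $\ell$ is $1$-Lipschitz, adding a positive semidefinite matrix increases $\operatorname{tr}\ell$ by at most its trace. Apply this to $\max(\Gamma,I)-\Gamma=I-\min(\Gamma,I)$. We obtain
$$\Psi_{\mathbf H_\alpha}(\mathbf F)\le m+\operatorname{tr}\ell(\mathbf H_\alpha^*\mathbf H_\alpha)=m+\sum_j\operatorname{tr}\ell(S(\omega_j)).$$

In the original coordinates, $\bar F(\omega)=\frac1n\sum_{t,s}\mathbf F_{ts}e^{i(t-s)\omega}$ has degree at most $d$ and does not depend on $\alpha$. Lemma 1(b) and averaging over $\alpha$ give
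$$\int\Psi_H(\bar F)\le\frac mn+\int\operatorname{tr}\ell(S).$$
This proves the upper bound.

For the random walks, $H=I/(1-e^{i\omega})$. Choose $D$ with water level $\theta=n^2$. After scaling, $F_*=c_n(\omega)I$ with $|c_n|\le1$, and pointwise
$$c_n(y/n)\to c_\infty(y)=i\operatorname{sgn}(y)\min(|y|,|y|^{-1}).$$
Let $c_{n,j}$ be the Fourier coefficients of $c_n$. By (14) and Lemma 2,
$$\mathrm{RL}_d(D)\ge\frac m4\sum_{j<-d}|c_{n,j}|^2.$$

The function $c_\infty$ is purely imaginary and not analytic, so $\hat c_\infty$ does not vanish on $(-\infty,-1)$. Choose $\psi$ with $\hat\psi\in C_c^\infty(-\infty,-1)$ and $\int c_\infty\bar\psi\,dy\ne0$. By dominated convergence,
$$\sum_jc_{n,j}\overline{\hat\psi(j/n)}=\int c_n(y/n)\overline{\psi(y)}\,dy$$
has a nonzero limit. Since $\sum_j|\hat\psi(j/n)|^2=O(n)$, the Cauchy–Schwarz inequality gives $\sum_{j<-d}|c_{n,j}|^2\ge c/n$ for large $n$.

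For each remaining $d$, this sum is positive. Otherwise $F_*\in\mathcal H_d$ and the RL would vanish. That contradicts Remark 2, because $n^2>\min S=\frac14$. ∎

### C. Source-Channel Matching

Let $p=1$. The source is sent over a memoryless Gaussian channel with noiseless feedback, noise variance $q$, a long-run average power constraint, and capacity $\mathcal C$. There is one channel use per sample. The input at time $t$ is any function of $X^t$ and the past outputs. The decoder forms $Y_t$ from the outputs up to time $t+d$. Let $D_d$ be the infimum of the long-run average distortion over all such codes.

**Corollary 1.** *Assume (E) or (E′), $p=1$ and $\mathcal C>h_A$. Then $D_d$ is the unique solution of $R_d(D_d)=\mathcal C$. If $R(D)=\mathcal C$ and $\theta$ is the water level at $D$, then*
$$D_d-D=(2\theta+o(1))\,\mathrm{RL}_d(D).$$

*Proof.* Taking $F=0$ in (7) shows that $L_d(\theta')\to h_A$ as $\theta'\to\infty$. So the convex function $R_d$ falls from $\infty$ to $h_A$, and it takes the value $\mathcal C$ exactly once.

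Every code induces a kernel of delay $d$ with $I(X^{n-1};Y^{n-1})\le n\mathcal C+o(n)$. This proves the converse.

For achievability, take $D'$ with $h_A<R_d(D')<\mathcal C$. Let $F_\vartheta$ be the minimizer in (7) at level $\vartheta$, and put
$$\delta(\vartheta)=\vartheta\int\big(|F_\vartheta|^2+\nu[H/\sqrt\vartheta-F_\vartheta]\big).$$
By the argument for (15), $\delta(\vartheta)$ is a supergradient of $L_d$ as a function of $1/(2\vartheta)$.

Since $f$ is Lipschitz in $r$ and in $\log r$, the functional in (7) is continuous in $\vartheta$, uniformly on bounded subsets of $L^2$. By strong convexity $F_\vartheta$ is continuous, and the same Lipschitz properties of $\nu$ make $\delta$ continuous. Thus $L_d$ is differentiable.

The function $R_d$ has a negative supporting slope at $D'$. So the supremum in (7) is attained, at some $\vartheta$ with $\delta(\vartheta)=D'$. Approximating $F_\vartheta$ by a polynomial gives a reproduction of the form (10) with distortion arbitrarily close to $D'$. Its rate bound $\mathsf R$ from Step 2 of Theorem 1 is below $\mathcal C$.

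We realize this reproduction by transmitting innovations, as in [1]. Write
$$Y_t=\mathbb E[Y_t|Y^{t-1}]+I_t+\Xi_t',\qquad I_t=\mathbb E[Y_t|X^{t+d},Y^{t-1}]-\mathbb E[Y_t|Y^{t-1}].$$
The variables $\Xi_t'=\Xi_t-\mathbb E[\Xi_t|\Xi^{t-1}]$ are independent of each other and of the source. Their variances satisfy $q_t\ge\exp\int\log Q$.

At time $t+d$, send $\sqrt{q/q_t}\,I_t$. The rescaled channel noise plays the role of $\Xi_t'$, so both terminals obtain $Y_t$. Finite-order prediction of the whitened process in Step 2 gives
$$\limsup_t\operatorname{Var}(Y_t|Y^{t-1})\le e^{2h_A}\exp\int\log(|G|^2+Q).$$
The signal-to-noise ratio $\operatorname{Var}(Y_t|Y^{t-1})/q_t-1$ thus has upper limit at most $e^{2\mathsf R}-1<e^{2\mathcal C}-1$. The power constraint is met.

Finally, $R_d\to R$ uniformly by Theorem 3, so $D_d\to D$. By convexity, the slopes of $R_d$ between $D$ and $D_d$ tend to $R'(D)=-1/(2\theta)$. Since $R_d(D)-R_d(D_d)=\mathrm{RL}_d(D)$, the last claim follows. ∎

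**Example.** Let $m=p=1$, $A=a\ne0$, $B=C=1$ and $N^2=v>0$. Then $S=|1-ae^{i\omega}|^{-2}+v$. Put $\theta_0=\theta-v$.

If $\theta_0<(1+|a|)^{-2}$, the RL is of exact order $(a-K)^{2d}$.

If $(1+|a|)^{-2}<\theta_0<(1-|a|)^{-2}$, there are two edges of order one, and
$$\mathrm{RL}_d(D)\sim\frac{\kappa_1}{4\pi d^3}\Big(\frac{\theta_0}\theta\Big)^2\big(\theta_0(1+|a|)^2-1\big)\big(1-\theta_0(1-|a|)^2\big).$$
By Corollary 1, the best feedback code with delay $d$ exceeds Shannon's distortion limit by asymptotically $2\theta$ times this quantity.
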